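# Optimal Distortion of Additive Distances on the Utility Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous distance between expected-utility preferences over $m$ candidates is *additive* if the segments that preserve unanimous preferences are shortest paths. We determine how closely such a distance can follow the cube distance, which compares utilities normalized by their range and measures worst-case regret. Among Riemannian additive distances, the least distortion is of order $m$, and the round metric attains this order. Among all additive distances, it is of order $\log\log m$. We give an explicit distance that is symmetric in the candidates, and a matching lower bound that assumes neither symmetry nor smoothness. The method determines the least distortion on the sphere of every normed space of dimension at least 3, up to absolute constants. For a Banach space, it is finite exactly when the space is superreflexive.

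## 1 Introduction

**Motivation.** Durand, Kloeckner, Mathieu and Noirie [6] compare two representations of the space of expected utilities over $m$ candidates. Normalizing by the range places utilities on a cube, and normalizing by the variance places them on a sphere. They select the sphere through two axioms. Permuting the candidates must be an isometry (*neutrality*), and the utilities that respect the unanimous preferences of two agents must form a geodesic. For $m\ge4$, the only Riemannian metric satisfying both is the round one, up to scale. For $m=3$, they observe that length along the edges of the cube satisfies both as well.

The cube has a merit that these axioms do not capture. Suppose that Alice lets Betty choose between two lotteries on her behalf. Up to a constant factor, the largest fraction of her utility range that she can lose is the uniform distance between their range-normalized utilities. Skalse et al. [14] take two-sided control of this regret as the defining requirement for a distance between reward functions. The round metric meets the requirement for each $m$, but its two constants differ by a factor of order $m$.

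It is therefore natural to ask how much of this loss is caused by the unanimity axiom, and how much by the Riemannian assumption. Non-Riemannian distances satisfying the axiom are easy to find. For example, Ha, Haddawy and Miyamoto [7] use the probability that two agents disagree on a random pair of lotteries. We will see that no distance of this kind improves on the order $m$ of the round metric, but that other distances do much better.

Distances for which lines are shortest paths are the subject of Hilbert's fourth problem [1, 2, 12]. On the sphere of a normed space, they are the additive angles that satisfy the triangle inequality; see [5] for an additive angle in normed spaces and [3] for a survey. These works construct or classify such objects. We are not aware of an earlier determination of how well they can approximate the norm.

**Contributions and plan.** Section 2 defines additive distances, their distortion and a related Lipschitz constant, their sensitivity. Section 3 proves that the best distortion of a Riemannian additive distance, or of a probability of disagreement, is of order $m$. Section 4 proves a lower bound of order $\log\log m$ for all additive distances. Section 5 constructs a neutral distance that attains this order; for the sensitivity, the leading constants match too. Section 6 extends both bounds to normed spaces of dimension at least 3 and deduces a characterization of superreflexivity.

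We rely on two published representation theorems: the solution of Hilbert's fourth problem in the plane [1, 2], and the theorem of Kalton, Koldobsky, Yaskin and Yaskina [9] that three-dimensional normed spaces embed in $L_0$. Each is stated where it is used.

## 2 Additive Distances

In this section, we fix the model and show that, in dimension 3, an additive distance is always a probability of disagreement. Logarithms are natural, and implicit constants are absolute.

Let $X$ be a real normed space of dimension at least 3. For $u\neq0$, write $\hat u=u/\|u\|$, and let
$$\rho(u,v)=\|\hat u-\hat v\|.$$
The triangle inequality gives the usual estimate
$$\rho(u,v)\le \frac{2\|u-v\|}{\max(\|u\|,\|v\|)}.\tag{1}$$

Our main example is the space $V_m$ of vectors of $\mathbb R^m$ modulo constant vectors, for $m\ge4$, with the norm
$$\|u\|=\max_i u_i-\min_i u_i .$$
Its unit sphere is the utility space of [6] without the indifference point. We denote it by $\mathcal U_m^*$ and call $\rho$ the *cube distance*. For $m=3$, the same definition gives the arc length along the edges of the cube considered in [6].

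The differences $L-M$ of two lotteries form the unit ball of the dual of $V_m$. By linear programming duality, the worst regret of $u$ when $v$ decides is
$$\max\{\langle\hat u,L-M\rangle:\langle v,L-M\rangle\le0\}=\inf_{\lambda>0}\|\hat u-\lambda\hat v\|.$$
By (1), this regret lies between $\rho(u,v)/2$ and $\rho(u,v)$.

We extend any distance $d$ on the unit sphere of $X$ to nonzero vectors by $d(u,v)=d(\hat u,\hat v)$. We call $d$ *additive* if it is continuous and
$$d(u,v)=d(u,w)+d(w,v)$$
whenever $u,v$ are linearly independent and $w=au+bv$ with $a,b>0$. In $V_m$, these vectors $w$ form the interior of the *unanimity segment* between $u$ and $v$ [6]. So additivity says that unanimity segments are shortest paths.

For independent $u,w$, take $v=-u+\delta w$ and let $\delta\to0^+$. This gives $d(u,-u)=d(u,w)+d(w,-u)$. Hence $2d(u,-u)$ and $2d(w,-w)$ both equal the perimeter of the quadrilateral $u,w,-u,-w$, and all antipodal pairs are at the same distance. We always scale an additive distance so that this distance is 1. Then, for all nonzero $u,v$,
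$$d(u,v)+d(v,-u)=1.\tag{2}$$

The *distortion* and the *sensitivity* of $d$ are
$$D(d)=\frac{\sup d/\rho}{\inf d/\rho},\qquad S(d)=\sup\frac{\|u\|}{\|w\|}\,d(u-w,u+w).$$
In the first formula, we consider pairs of distinct unit vectors. In the second, we consider nonzero $u,w$ with $w\neq\pm u$. Thus opposite errors of relative size $\delta$ in a utility vector produce preferences at distance at most $S(d)\delta$.

**Proposition 1.** *Every additive distance satisfies*
$$S(d)\ge1,\qquad S(d)/4\le\sup d/\rho\le S(d),\qquad D(d)\ge S(d)/2.$$

*Proof.* Taking $w=\lambda u$ with $\lambda\to1^+$ gives $S(d)\ge1$. By (1), $\rho(u-w,u+w)\le4\|w\|/\|u\|$, so $S(d)\le4\sup d/\rho$.

Let $x,y$ be distinct unit vectors. If $\|x-y\|\le1$, then $\|x+y\|\ge1$, and taking $u=x+y$, $w=x-y$ gives $d(x,y)\le S(d)\|x-y\|$. Otherwise, the same bound follows from $d\le1$. Finally, antipodal pairs show that $\inf d/\rho\le1/2$. ∎

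We now use the following theorem of Ambartzumian [2] and Alexander [1]; see also Pogorelov [12]. *Let $d$ be a continuous distance on an affine plane such that $d(x,z)=d(x,y)+d(y,z)$ for all $y\in[x,z]$. Then there is a nonnegative Borel measure on the set of lines such that the lines through any given point have mass 0, and the lines meeting $[x,y]$ have mass $d(x,y)$.*

**Proposition 2.** *Let $d$ be additive and let $E\subset X$ be a subspace of dimension 3. There is a random linear form $\xi$ on $E$ such that, for all nonzero $u,v\in E$,*
$$\mathbb P(\xi(u)=0)=0,\qquad d(u,v)=\mathbb P(\xi(u)\xi(v)<0).\tag{3}$$

*Proof.* Let $f$ be a nonzero linear form on $E$. Apply the theorem to the plane $\{f=1\}$, and represent each line measurably by a nonzero form $\xi$ vanishing on it.

The lines meeting a triangle $xyz$ have mass equal to half its perimeter. This is at most 1, because (2) gives
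$$d(y,z)\le d(y,-x)+d(-x,z)=2-d(x,y)-d(x,z).$$
Triangles exhaust the plane, so the total mass is at most 1. Now take $x$ with $f(x)=1$ and $y\neq0$ with $f(y)=0$. Since $d(x+ty,x-ty)\to1$ as $t\to\infty$, the total mass is 1.

Property (3) holds when $f(u),f(v)>0$, and hence, by (2), when $f(u),f(v)\ne0$. With $x,y$ as above,
$$\mathbb P(\xi(y)=0)\le d(y+\delta x,y-\delta x)\longrightarrow0\qquad(\delta\to0).$$
The remaining cases follow by continuity and dominated convergence. ∎

Whenever (3) holds, we have $d(u-w,u+w)=\mathbb P(|\xi(u)|<|\xi(w)|)$ for $w\ne\pm u$. This probability is 0 when $w=\pm u$. So, for all $u\neq0$ and all $w$,
$$\mathbb P(|\xi(u)|<|\xi(w)|)\le S(d)\,\frac{\|w\|}{\|u\|}.\tag{4}$$

## 3 Riemannian and Disagreement Distances

In this section, we show that the familiar additive distances are all far from the cube.

We call $d$ a *disagreement distance* on $\mathcal U_m^*$ if a single random form $\xi$ satisfies (3) on the whole of $V_m$. Such a distance is additive. Up to a positive factor, $\xi$ is the difference of two random lotteries.

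**Example 3.** Two independent uniform lotteries give the distance of [7].

Riemannian additive distances are also of this kind. Indeed, the proof of the Riemannian representation theorem in [6, Section 5] shows, before using neutrality, that such a distance is proportional to the angle for some inner product on $V_m$. A Gaussian form with this covariance satisfies (3).

In particular, let $|u|$ be the Euclidean norm of the representative of $u$ whose coordinates sum to 0. The corresponding angle, divided by $\pi$, is the *round distance* $d_\circ$.

**Theorem 4 (distortion of disagreement distances).** *Let $m\ge4$. Every disagreement distance $d$ on $\mathcal U_m^*$ satisfies*
$$S(d)\ge\sqrt m/96,\qquad D(d)\ge m/768.$$
*The round distance satisfies $S(d_\circ)\le\sqrt{8m}$ and $D(d_\circ)\le\pi m$.*

*Proof.* View $\xi$ as a vector of $\mathbb R^m$ with sum 0, and scale it so that $\sum_j\xi_j^2=1$. Independently of $\xi$, draw a uniform sign vector $\varepsilon\in\{-1,1\}^m$ and an independent uniform candidate $j$.

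Given $\xi$, we have $\xi_j^2<2/m$ with probability at least $1/2$. Moreover, $\xi(\varepsilon)$ has second moment 1 and fourth moment at most 3. By the Paley–Zygmund inequality, $\xi(\varepsilon)^2\ge1/2$ with probability at least $1/12$. Apply (4) with $u=e_j$, the $j$-th basis vector, and $w=2\varepsilon/\sqrt m$. Averaging over $j$ and $\varepsilon$ gives $1/24\le4S(d)/\sqrt m$, which is the first bound.

Now obtain $\varepsilon^{(j)}$ by changing the $j$-th sign of $\varepsilon$. Given $\xi$, the function $F(\varepsilon)=\operatorname{sign}\xi(\varepsilon)$ is monotone in each coordinate. By the Cauchy–Schwarz and Bessel inequalities,
$$\mathbb P\big(F(\varepsilon)F(\varepsilon^{(j)})<0\big)\le\frac1m\sum_{i=1}^m\big|\mathbb E[F(\varepsilon)\varepsilon_i]\big|\le\frac1{\sqrt m}.$$
With probability at least $1/2$, neither $\varepsilon$ nor $\varepsilon^{(j)}$ is constant, and then $\rho(\varepsilon,\varepsilon^{(j)})=1$. Hence $\inf d/\rho\le2/\sqrt m$. Proposition 1 gives $\sup d/\rho\ge\sqrt m/384$, and the second bound follows.

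Finally, $\|u\|\le\sqrt2\,|u|\le K\|u\|$ with $K=\sqrt{m/2}$. By (1), the Euclidean chord between two directions lies between $\rho/(2K)$ and $2K\rho$. Therefore $\rho/(2\pi K)\le d_\circ\le K\rho$, which gives the last two bounds. ∎

## 4 Lower Bound by a Cauchy Walk

For a general additive distance, the form $\xi$ depends on the three-dimensional subspace, so we cannot argue with all coordinates at once. In this section, we assemble these forms into one function on $X$. This function stays close to $\log\|\cdot\|$, but grows slowly along random walks with Cauchy steps.

Let $\gamma,\gamma_1,\gamma_2,\dots$ be independent random variables with density $1/(\pi(1+t^2))$. Poisson's formula for the half-plane gives
$$\mathbb E\log|1+a\gamma|=\tfrac12\log(1+a^2)\qquad(a\in\mathbb R).\tag{5}$$

**Proposition 5.** *Let $d$ be additive, with $S=S(d)<\infty$. There is a continuous function $\varphi$ on $X\setminus\{0\}$ with the following properties.*

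1. *The function $\psi=\varphi-\log\|\cdot\|$ depends only on the direction, and $\sup\psi-\inf\psi\le1+\log S$.*
2. *For all $u\ne0$ and all $w$,*
$$\mathbb E\,\varphi(u+\gamma w)\le\varphi(u)+\frac\pi2\,S\,\frac{\|w\|}{\|u\|}.\tag{6}$$

*Proof.* For nonzero $u,v$, take $\xi$ as in Proposition 2 on a subspace containing both. Then
$$\mathbb E\log^+\left|\frac{\xi(v)}{\xi(u)}\right|=\int_0^1\mathbb P\big(|\xi(u)|<t|\xi(v)|\big)\frac{dt}t=\int_0^1d(u-tv,u+tv)\frac{dt}t.$$
The last expression does not depend on the subspace. By (4) and dominated convergence, it is finite and continuous in $(u,v)$. For unit vectors, it is at most $\int_0^1\min(1,St)\,dt/t=1+\log S$.

Exchanging $u$ and $v$ controls the negative part of the logarithm. So
$$c(u,v)=\mathbb E\log|\xi(v)/\xi(u)|$$
is well defined and continuous. Any three vectors lie in a common three-dimensional subspace, hence $c(u,v)+c(v,w)=c(u,w)$. Fix $u_0\neq0$ and set $\varphi(u)=c(u_0,u)$. Then $\varphi(v)-\varphi(u)=c(u,v)$. Since $c(u,\lambda u)=\log\lambda$ for $\lambda>0$, the first property follows.

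For the second, take $\xi$ independent of $\gamma$, on a subspace containing $u$ and $w$. Put $a=\xi(w)/\xi(u)$. The positive part of $\log|1+a\gamma|$ is at most $\log(1+|a|)+\log(1+|\gamma|)$, which is integrable. We may therefore integrate in $\gamma$ first:
$$\mathbb E\,\varphi(u+\gamma w)-\varphi(u)=\tfrac12\,\mathbb E\log(1+a^2)=\int_0^\infty\mathbb P\big(|\xi(u)|<t|\xi(w)|\big)\frac{dt}{t(1+t^2)}.$$
By (4), this is at most $\frac\pi2S\|w\|/\|u\|$. ∎

In $\ell_1^n$, a vector with independent Cauchy coordinates typically has norm of order $n\log n$. This classical fact underlies the notion of stable type 1 [10]. The extra logarithm gives our lower bound.

**Theorem 6 (lower bound).** *Let $n\ge1$, and suppose that $X$ contains an isometric copy of $\ell_1^{n+1}$. The sensitivity $S$ of any additive distance on its sphere satisfies*
$$\frac\pi2S+1+\log S\ \ge\ \frac2\pi\log n.$$
*This applies to $X=V_m$ with $n=\lfloor\log_2m\rfloor-1$.*

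*Proof.* We may assume $S<\infty$. Let $b_0,\dots,b_n$ be the basis of the copy of $\ell_1^{n+1}$. Consider the walk
$$x_0=b_0,\qquad x_j=x_{j-1}+\frac{\|x_{j-1}\|}{n}\,\gamma_jb_j .$$
Its final norm is $\|x_n\|=\prod_{j=1}^n(1+|\gamma_j|/n)$.

Let $g(s)=\mathbb E\log(1+s|\gamma|)$. For $0<s\le1$,
$$g'(s)=\frac2\pi\int_0^\infty\frac{t\,dt}{(1+st)(1+t^2)}=\frac2\pi\cdot\frac{\log(1/s)+\pi s/2}{1+s^2}\ge\frac2\pi\log\frac1s.$$
Hence $\mathbb E\log\|x_n\|=n\,g(1/n)\ge\frac2\pi\log n$.

On the other hand, each $\varphi(x_j)$ is integrable because $\psi$ is bounded. Applying (6) at each step gives $\mathbb E\varphi(x_n)-\varphi(x_0)\le\frac\pi2S$. By the first part of Proposition 5, $\mathbb E\log\|x_n\|\le\frac\pi2S+1+\log S$.

For $V_m$, label the candidates by elements of $\{0,1\}^{n+1}$, using every label at least once. Let $b_j$ assign to each candidate the $j$-th bit of its label. The range of $\sum_ja_jb_j$ is then $\sum_j|a_j|$. ∎

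## 5 Optimal Distances on the Utility Space

In this section, we reverse the previous construction: we start from the logarithm of a norm and recover a distance.

For a norm $N$ on $X$, define
$$d_N(u,v)=\frac12-\frac1{\pi^2}\int_0^\infty\log\frac{N(u+tv)}{N(u-tv)}\,\frac{dt}t.\tag{7}$$
We measure the smoothness of $N$ by its modulus
$$\sigma_N(t)=\sup\left\{\frac{N(x+y)+N(x-y)}2-1:\ N(x)=1,\ N(y)\le t\right\},$$
which is at most $t$, and by the integral
$$I(N)=\int_0^\infty\log(1+\sigma_N(t))\,\frac{dt}{t^2}.$$
The part $t\ge1$ contributes at most $2\log2$ to this integral.

We use the following result of Kalton, Koldobsky, Yaskin and Yaskina [9, Definition 2.1 and Corollary 4.3]. *For every norm $N$ on a three-dimensional space, there is a bounded random linear form $\xi$ such that, for all $x\ne0$,*
$$\log N(x)=\mathbb E\log|\xi(x)|.\tag{8}$$

**Proposition 7.** *Suppose that $\|\cdot\|\le N\le K\|\cdot\|$ and $I(N)<\infty$. Then $d_N$ is an additive distance, and*
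$$S(d_N)\le K\Big(1+\frac4{\pi^2}I(N)\Big),\qquad d_N\ge\frac{\rho}{15K}.$$
*In particular, $D(d_N)\le15K^2\big(1+\frac4{\pi^2}I(N)\big)$.*

*Proof.* Work in a three-dimensional subspace and take $\xi$ as in (8). For each $x\neq0$, we have $\xi(x)\neq0$ almost surely. For nonzero reals $a,b$,
$$\int_0^\infty\log\left|\frac{a+tb}{a-tb}\right|\frac{dt}t=\frac{\pi^2}2\operatorname{sign}(ab),$$
and the integrand has constant sign. By Fubini's theorem, (7) converges and
$$d_N(u,v)=\mathbb P(\xi(u)\xi(v)<0).$$
So $d_N$ depends only on directions, and $d_N(u,-u)=1$. Symmetry, the triangle inequality and the additivity identity also follow, since each involves at most three vectors. Continuity and positivity will follow from the two announced bounds.

*Length along a line.* Let $u,w$ be independent and put $x_t=u+tw$. The variable $\tau=-\xi(u)/\xi(w)$ has no atoms, and $d_N(x_a,x_b)=\mathbb P(a<\tau<b)$ for $a<b$. For $\delta>0$, let
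$$f_\delta(t)=\frac1{\pi\delta}\,\mathbb E\log\frac{N(x_t+\delta\gamma w)}{N(x_t)}=\frac1{\pi^2}\int_{\mathbb R}\log\frac{N(x_t+sw)}{N(x_t)}\,\frac{ds}{s^2+\delta^2}.\tag{9}$$
By (8) and (5),
$$f_\delta(t)=\frac1{2\pi\delta}\,\mathbb E\log\Big(1+\frac{\delta^2}{(t-\tau)^2}\Big).$$
The function $\frac1{2\pi}\log(1+t^{-2})$ is a probability density. So $f_\delta$ is the convolution of the law of $\tau$ with an approximate identity. In particular, $f_\delta\ge0$ and
$$d_N(x_a,x_b)=\lim_{\delta\to0}\int_a^bf_\delta(t)\,dt.\tag{10}$$

*Upper bound.* Pair $s$ with $-s$ in (9). Concavity of the logarithm gives
$$f_\delta(t)\le\frac2{\pi^2}\int_0^\infty\log\Big(1+\sigma_N\Big(\frac{sN(w)}{N(x_t)}\Big)\Big)\frac{ds}{s^2}=\frac{2I(N)}{\pi^2}\cdot\frac{N(w)}{N(x_t)}.$$
Put $A=4I(N)/\pi^2$ and $\beta=N(w)/N(u)$. If $\beta<1/(A+1)$, then (10) gives
$$d_N(u-w,u+w)\le\frac{A\beta}{1-\beta}\le(A+1)\beta.$$
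For larger $\beta$, the bound $(A+1)\beta$ follows from $d_N\le1$. It is immediate when $u,w$ are dependent. Hence $S(d_N)\le K(A+1)$.

*Lower bound.* The convex function $t\mapsto N(x_t)$ is differentiable almost everywhere. At a point of differentiability, set
$$\lambda=\frac d{dt}\log N(x_t),\qquad z=w-\lambda x_t.$$
The velocity of $x_t/N(x_t)$ is $z/N(x_t)$. The convex function $r\mapsto N(x_t+rz)$ has derivative 0 at $r=0$, so it is everywhere at least $N(x_t)$.

In (9), write
$$x_t+sw=(1+\lambda s)(x_t+rz),\qquad r=\frac s{1+\lambda s}.$$
The contribution of $\log|1+\lambda s|$ is nonnegative by (5). The remaining integrand is nonnegative, and $ds/s^2=dr/r^2$. Monotone convergence and the inequality $N(x_t+rz)\ge|r|N(z)-N(x_t)$ give
$$\liminf_{\delta\to0}f_\delta(t)\ge\frac1{\pi^2}\int_{\mathbb R}\log\frac{N(x_t+rz)}{N(x_t)}\frac{dr}{r^2}\ge\frac2{\pi^2}\,\frac{N(z)}{N(x_t)}\int_2^\infty\frac{\log(r-1)}{r^2}\,dr.$$
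The last integral equals $\log2$.

Now use (10) and Fatou's lemma, and bound the length of an arc below by its chord. For independent $x,y$ with $N(x)=N(y)=1$, we obtain
$$d_N(x,y)\ge\frac{2\log2}{\pi^2}\,N(x-y).$$
This also holds for $y=\pm x$. By (1), $\rho(x,y)\le2KN(x-y)$. Since $\pi^2/\log2<15$, we get $d_N\ge\rho/(15K)$. The bound on $D(d_N)$ follows from Proposition 1. ∎

We can now prove the main result.

**Theorem 8 (optimal distortion on the utility space).** *The following hold as $m\to\infty$.*

1. *Every additive distance $d$ on $\mathcal U_m^*$, neutral or not, satisfies*
$$2D(d)\ge S(d)\ge\frac4{\pi^2}\log\log m-O(\log\log\log m).$$
2. *There is a neutral additive distance $d$ on $\mathcal U_m^*$ with*
$$S(d)\le\frac4{\pi^2}\log\log m+O(\log\log\log m),\qquad D(d)=O(\log\log m).$$
*For this distance, the unanimity segment is the only shortest path between two non-antipodal points.*

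*Proof.* Apply Theorem 6, where $\log n=\log\log m+O(1)$. Either $S(d)\ge\log n$, or the term $\log S$ in that theorem is at most $\log\log n$. Both cases give the first part, using Proposition 1.

For the second part, let $p\ge2$ and consider the norm
$$N_p(u)=\Big(\sum_{i<j}|u_i-u_j|^p\Big)^{1/p}.$$
It is invariant under permutations of the candidates, and $\|u\|\le N_p(u)\le m^{2/p}\|u\|$. The smoothness inequality for $\ell_p$ [4] reads
$$\tfrac12\big(N_p(x+y)^2+N_p(x-y)^2\big)\le N_p(x)^2+(p-1)N_p(y)^2.$$
It gives $\sigma_{N_p}(t)\le\min(t,pt^2/2)$. Splitting the integral at $2/p$ and at 1, we get
$$I(N_p)\le1+\log(p/2)+2\log2\le2+\log p.$$

Choose $p=\log m\cdot\log\log m$, so that $K=m^{2/p}=1+O(1/\log\log m)$. By Proposition 7, $d_{N_p}$ satisfies both bounds. It is neutral by (7).

To make shortest paths unique, take
$$d=\Big(1-\frac1m\Big)d_{N_p}+\frac1m\,d_\circ.$$
The bounds are preserved, since $S(d_\circ)\le\sqrt{8m}$. Equality in the triangle inequality for $d$ forces equality for $d_\circ$. So every point of a shortest path between non-antipodal points lies on their unanimity segment. ∎

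By Theorem 4, this distance is not a disagreement distance when $m$ is large. Yet its restriction to each three-dimensional subspace is one, by Proposition 2.

## 6 Application: Spheres of Normed Spaces

In this section, we identify the property of a norm that governs the least distortion.

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs. A sequence of vectors $(w_j)$ is *predictable* if each $w_j$ is a function of $\varepsilon_1,\dots,\varepsilon_{j-1}$. Define
$$R_n=\sup\Big\{\mathbb E\Big\|\sum_{j=1}^n\varepsilon_jw_j\Big\|:\ (w_j)\text{ predictable},\ \|w_j\|\le1\Big\}.$$
This quantity is known in online learning as a sequential Rademacher complexity [13]. Let $h(X)$ be the least $n\ge1$ such that $R_n\le n/100$, with $h(X)=\infty$ if there is none. Since $R_n\ge1$, we have $h(X)\ge100$.

**Theorem 9 (optimal distortion on a sphere).** *There are absolute constants $c,C>0$ such that, for every real normed space $X$ of dimension at least 3, both $\inf_dS(d)$ and $\inf_dD(d)$ lie between $c\log h(X)$ and $C\log h(X)$. The infima are over the additive distances on the sphere of $X$.*

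*Proof.* Write $h=h(X)$. We begin with the lower bound.

**Lemma 10.** *There are absolute constants $n_0$ and $c_0>0$ such that, if $n\ge n_0$ and $R_n>n/100$, every additive distance has sensitivity at least $c_0\log n$.*

*Proof.* Put $\theta=1/100$, and let $(w_j)$ witness $R_n>\theta n$. Assume that $S=S(d)$ is finite and take $\varphi,\psi$ from Proposition 5. Fix $\delta>0$. Choose a unit vector $u$ with $\psi(u)\le\inf\psi+\delta$, and a form $f$ of norm 1 with $f(u)=1$.

The vectors $z_j=w_j-f(w_j)u$ are predictable, have norm at most 2 and lie in $\ker f$. For $n$ large,
$$\mathbb E\Big\|\sum_j\varepsilon_jz_j\Big\|\ge\theta n-\sqrt n\ge\theta n/2.$$
This norm never exceeds $2n$, so it is at least $\theta n/4$ with probability at least $\theta/8$.

Write $\gamma_j=\varepsilon_jA_j$, where the $A_j=|\gamma_j|$ are independent of the signs. Condition on signs in the event just described. A form $g$ of norm 1 that norms $\sum_j\varepsilon_jz_j$ gives numbers $a_j=\varepsilon_jg(z_j)$ with $|a_j|\le2$ and $\sum_ja_j\ge\theta n/4$.

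Let $A_j'=A_j\mathbf 1_{A_j\le2n}$. Direct integration gives
$$\mathbb P(A_j\ne A_j')\le\frac1{\pi n},\qquad\mathbb EA_j'\ge\frac2\pi\log n,\qquad\mathbb E(A_j')^2\le\frac{4n}\pi.$$
The $A_j'$ are identically distributed, so $\sum_ja_jA_j'$ has mean at least $\frac\theta{2\pi}n\log n$. Its variance is at most $6n^2$. By Chebyshev's inequality, with conditional probability at least $1-\frac1\pi-\frac16>\frac12$,
$$\Big\|\sum_j\gamma_jz_j\Big\|\ge\sum_ja_jA_j\ge\frac\theta{2\pi}n\log n-6n\ge\frac\theta8n\log n,$$
provided that $n_0$ is large enough.

Now put $s=24/(\theta n\log n)$ and $x_k=u+s\sum_{j\le k}\gamma_jz_j$. We always have $\|x_k\|\ge f(x_k)=1$. Moreover, $\|x_n\|\ge2$ with probability at least $\theta/16$. The choice of $u$ and (6) give
$$\frac{\theta\log2}{16}\le\mathbb E\log\|x_n\|\le\mathbb E\varphi(x_n)-\varphi(u)+\delta\le\pi Ssn+\delta=\frac{24\pi S}{\theta\log n}+\delta.$$
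Letting $\delta\to0$ proves the lemma. ∎

If $n_0<h<\infty$, apply the lemma with $n=h-1$. If $h=\infty$, apply it with arbitrarily large $n$. If $h\le n_0$, use $S(d)\ge1$. Together with Proposition 1, this proves the lower bounds.

For the upper bounds, assume $h<\infty$. We follow Pisier's method of renorming by martingales [11], keeping the constants independent of $h$. Put
$$\alpha=\frac1{4\log h}\le\frac1{18},\qquad q=1+\alpha.$$

**Lemma 11.** *Every finite predictable sequence satisfies*
$$\mathbb E\Big\|\sum_j\varepsilon_jw_j\Big\|\le4+4\,\mathbb E\sum_j\|w_j\|^q.$$

*Proof.* Consider martingale differences $Y_1,\dots,Y_n$ with values in $X$, on a finite probability space, such that $\mathbb E(\|Y_j\|^2\mid\mathcal F_{j-1})\le1$. Let $T_n$ be the supremum of $(\mathbb E\|\sum_jY_j\|^2)^{1/2}$ over these sequences. We have $T_n\le n$, and grouping the differences in blocks gives $T_{nk}\le T_nT_k$.

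We first show that $T_h\le3h/5$. Define
$$F_0(x)=\|x\|,\qquad F_{k+1}(x)=\sup_{\|w\|\le1}\tfrac12\big(F_k(x+w)+F_k(x-w)\big).$$
These functions are convex and 1-Lipschitz, and $F_h(0)=R_h$. Since $(\|y\|-1)_+\le\|y\|^2/4$, every $y\in X$ satisfies
$$\tfrac12\big(F_k(x+y)+F_k(x-y)\big)\le F_{k+1}(x)+\|y\|^2/4.$$
Let $Y$ be centered with $\mathbb E\|Y\|^2\le1$, and let $Y'$ be an independent copy. Jensen's inequality and the symmetry of $Y-Y'$ give
$$\mathbb EF_k(x+Y/10)\le\mathbb EF_k\big(x+(Y-Y')/10\big)\le F_{k+1}(x)+1/100.$$
Apply this conditionally to $Y_h,\dots,Y_1$. The sum $Z=\sum_{j\le h}Y_j$ then satisfies $\mathbb E\|Z\|\le10(R_h+h/100)\le h/5$.

Moreover, $\|Z\|\le h+W$, where $W=\sum_j\big(\|Y_j\|-\mathbb E(\|Y_j\|\mid\mathcal F_{j-1})\big)$ satisfies $\mathbb EW^2\le h$. Since $h\ge100$,
$$\mathbb E\|Z\|^2\le h\,\mathbb E\|Z\|+\mathbb E\big(\|Z\|\,|W|\big)\le h^2/5+h\sqrt h\le0.3\,h^2.$$
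This proves $T_h\le3h/5$.

Now fix $k\ge0$, and let $\ell=h^i$ be the largest power of $h$ not exceeding $2^{k/2}$. Then $i>2\alpha k\log2-1$. As $\log(5/3)>1/2$, we obtain
$$T_\ell/\ell\le(3/5)^i\le\tfrac53\,2^{-\alpha k}.$$

Let $J_k$ be the random set of indices $j$ with $2^{-k-1}<\|w_j\|\le2^{-k}$. Whether $j\in J_k$ is known before $\varepsilon_j$ is drawn. So the terms indexed by $J_k$, listed in order and followed by zeros, are martingale differences. Cut them into consecutive blocks of $\ell$ terms. Whether a block is nonempty is known before its first sign is drawn, and the conditional expected norm of its sum is at most $2^{-k}T_\ell$. There are at most $1+|J_k|/\ell$ nonempty blocks. Therefore
$$\mathbb E\Big\|\sum_{j\in J_k}\varepsilon_jw_j\Big\|\le2^{-k/2}+\tfrac53\,2^{-qk}\,\mathbb E|J_k|\le2^{-k/2}+4\,\mathbb E\sum_{j\in J_k}\|w_j\|^q.$$
Sum over $k$, using $\sum_{k\ge0}2^{-k/2}<4$. The remaining nonzero terms have $1<\|w_j\|\le\|w_j\|^q$, and the triangle inequality handles them. ∎

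**Lemma 12.** *There is a norm $N$ with $\|x\|/8\le N(x)\le\|x\|/4$ and $\sigma_N(t)\le40t^q$.*

*Proof.* Taking the supremum over finite predictable sequences, define
$$G(x)=\sup\ \mathbb E\Big(\Big\|x+\sum_j\varepsilon_jw_j\Big\|-4\sum_j\|w_j\|^q\Big).$$
This function is even, convex and 1-Lipschitz. By Lemma 11, $\|x\|\le G(x)\le\|x\|+4$. Sequences starting with $w_1=y$ show that
$$G(x+y)+G(x-y)\le2G(x)+8\|y\|^q.\tag{11}$$

Let $N$ be the norm with unit ball $\{G\le8\}$. It lies between $\|\cdot\|/8$ and $\|\cdot\|/4$. Since $G(0)\le4$, convexity gives
$$G(z)\ge8+4(N(z)-1)\qquad\text{when }N(z)\ge1.\tag{12}$$

Let $N(x)=1$, so that $G(x)=8$, and let $g$ be a subgradient of $G$ at $x$. Then $g(x)\ge4$, and $|g(y)|\le g(x)N(y)$ for all $y$. For $z\in\ker g$, we have $G(x-z)\ge8$. So (11) and (12) give $N(x+z)\le1+2\|z\|^q$.

If $N(y)\le t\le1/2$, write $y=\lambda x+z$ with $z\in\ker g$. Then $|\lambda|\le t$ and $\|z\|\le16t$. By homogeneity,
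$$N(x\pm y)\le1\pm\lambda+2(1\pm\lambda)^{-\alpha}\|z\|^q\le1\pm\lambda+(32t)^q.$$
Averaging gives $\sigma_N(t)\le40t^q$. For $t>1/2$, this follows from $\sigma_N(t)\le t$. ∎

For this norm, $I(N)\le40/\alpha+2\log2=O(\log h)$. Proposition 7, applied to $8N$ with $K=2$, completes the proof of Theorem 9. ∎

**Example 13.** If $X$ has finite dimension $k\ge3$, John's theorem gives $R_n\le\sqrt{kn}$, so $h(X)\le10^4k$. Its sphere therefore carries an additive distance of distortion $O(\log k)$. By Theorem 6, this order cannot be improved for $\ell_1^k$.

By the theorem of Enflo and Pisier [11], a Banach space is superreflexive if and only if it has an equivalent norm $N$ with $\sigma_N(t)\le at^q$ for some $a>0$ and $q>1$. James and Schäffer [8] characterized these spaces by the girth of their spheres. We obtain another characterization in terms of the sphere.

**Theorem 14 (characterization of superreflexivity).** *For a real Banach space $X$ of dimension at least 3, the following conditions are equivalent.*

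1. *$X$ is superreflexive.*
2. *The sphere of $X$ carries an additive distance that is bi-Lipschitz equivalent to $\rho$.*
3. *The sphere of $X$ carries an additive distance that is bounded by a multiple of $\rho$.*

*Proof.* Under condition 1, there is an equivalent norm with $I(N)<\infty$, and Proposition 7 gives condition 2. Clearly 2 implies 3. Under condition 3, Proposition 1 and Theorem 9 give $h(X)<\infty$. Lemma 12 then gives condition 1. ∎

## 7 Conclusion

Up to a constant factor, the round metric is as close to the cube as any Riemannian additive distance or disagreement distance can be. Its distortion of order $m$ is not forced by unanimity and neutrality, since both axioms are compatible with distortion of order $\log\log m$. Additivity alone rules out any smaller order. Thus no additive distances track worst-case regret within a factor independent of the number of candidates.

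These comparisons are asymptotic, and we have not optimized the constants for small elections. We determined the leading constant $4/\pi^2$ for the sensitivity, but only the order of magnitude for the distortion.
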